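# Moment Matching by Kernel-Based Learning: Exact Regularization Thresholds for Data-Driven Tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Moreschini, Scandella, Astolfi, and Parisini estimate the moment of a nonlinear system by regularized kernel regression. Their almost sure guarantee requires Bernstein-type noise and a deterministic regularization weight with $\sqrt n\rho_n/\log n\to\infty$. We determine how much regularization is needed. Consider all problems in which the noise is uncorrelated with bounded variance, the transient has finite energy, and the method converges on undisturbed data. We show that the last hypothesis cannot be omitted. Let $\rho_n\to0$ with $n\rho_n$ nondecreasing. Then every vanishing weight selected from the data above $\rho_n$ achieves moment matching almost surely, in all these problems, if and only if $\sum_n\log^2n/(n^2\rho_n)<\infty$. For the weight $\rho_n$ itself, the exact condition is $\sum_n\log n/(n^2\rho_n)<\infty$. Freedom to tune therefore costs exactly one logarithm. Both tests extend to long-memory noise. We also give a finite-sample bound that is uniform in the sample size and in the weight.

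***Index Terms*—** Model reduction, moment matching, kernel methods, strong consistency, maximal inequalities

## I. Introduction

A model obtained by moment matching reproduces the steady-state response of a large system to a chosen family of inputs [2]. When the equations of the system are unavailable, the moment must be estimated from measurements [3]. Moreschini *et al.* [1] do this by Tikhonov regularization in a reproducing kernel Hilbert space (RKHS), using noisy samples of one trajectory. Their almost sure convergence theorem [1, Th. 3] asks for Bernstein moment bounds on the noise and a deterministic weight $\rho_n\to0$ with $\sqrt n\rho_n/\log n\to\infty$. Their experiments select the weight by cross-validation, which the theorem does not cover.

**Main Objective:** We seek necessary and sufficient conditions on the weight for almost sure moment matching, both when it is fixed in advance and when it is selected from the data. The estimator is that of [1].

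**State of the Art:** For independent, identically distributed inputs, optimal rates are known [4], also with heavy-tailed noise [5], and almost sure consistency is studied in [6]. Markov trajectories are treated in [7]. For processes obeying a law of large numbers, [8] proves that some consistent sequence of weights exists, but that sequence depends on the process.

For deterministic inputs, the error at a fixed sample size and weight is controlled by the Gaussian process posterior variance [9]. Bounds that are uniform over the input domain under non-Gaussian noise are given in [10]. The time-uniform bounds of [11] use a fixed ridge and conditionally sub-Gaussian noise.

The closest almost sure results concern unregularized least squares in finite dimension [12], [13]. There, uncorrelated errors lead to the squared logarithm of the Rademacher–Menshov theorem [14]. To our knowledge, no exact threshold is known for a data-driven weight under such noise.

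**Contributions:** For uncorrelated noise of bounded variance and a transient of finite energy, the conditions for almost sure matching compare as follows.

| Result | Weight | Condition | Necessary |
|---|---|---|---|
| [1, Th. 3], with Bernstein moments | $\rho_n$ | $\sqrt n\rho_n/\log n\to\infty$ | no |
| Theorems 2 and 3 | $\rho_n$ | $\sum\log n/(n^2\rho_n)<\infty$ | yes |
| Theorems 2 and 3 | any vanishing $\hat\rho_n\ge\rho_n$ | $\sum\log^2n/(n^2\rho_n)<\infty$ | yes |

The last row is the main result. The middle row is a dimension-free counterpart of [12], [13] and uses their idea of orthogonal increments. Necessity refers to the worst case over kernels and noises.

We also correct a point in [1]. Its proofs use the bound [1, (26)] on the distance between the empirical and the Lebesgue covariance operators. This bound can fail along a trajectory, and so can the convergence claims (Section VI-A). We replace it by a weaker condition that is equivalent to convergence on undisturbed data and involves no rate.

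**Organization:** Section II collects preliminaries, and Section III states the problem. Section IV describes the estimator. Section V contains the theorems, followed by their proofs. Section VI gives two examples, and Section VII concludes.

## II. Preliminaries

### A. Main Notations

Vector norms are written $|\cdot|$, operator norms $\|\cdot\|$, and Hilbert–Schmidt norms $\|\cdot\|_{\rm HS}$. For a random vector, $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$. The symbol $\preceq$ denotes the semidefinite order, and a scalar $\gamma$ also stands for $\gamma I$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### B. The Notion of Moment

Consider a system and a signal generator,
$$\dot x=f(x,u),\quad y=h(x,u),\qquad\qquad \dot\omega=s(\omega),\quad u=\ell(\omega),$$
or their discrete-time versions. Here $y\in\mathbb R^{d_{\rm y}}$, and $\omega$ evolves in a compact invariant neighborhood $\Omega$ of the origin. All maps are smooth and vanish at the origin.

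**Assumption 1.** *The system is minimal and locally exponentially stable. The generator is observable and neutrally stable.*

Locally, the interconnection then has an attractive invariant manifold $x=\pi(\omega)$. The *moment* is $W(\omega):=h(\pi(\omega),\ell(\omega))$, and the *transient* $\tau(t):=y(t)-W(\omega(t))$ decays exponentially. Reduced models with a prescribed moment are described in [1], [2], so the task is to estimate $W$.

### C. Three Known Results

**Fact 1** (Ameur [15]; see [16, Lem. 1.1, Th. 2.1, Sec. 2.6]). *Let $\Lambda,\Lambda'$ be positive definite operators on finite-dimensional real Euclidean spaces $E,E'$. Suppose that $v\in E$ and $v'\in E'$ satisfy*
$$\langle v',t\Lambda'(I+t\Lambda')^{-1}v'\rangle\le\langle v,t\Lambda(I+t\Lambda)^{-1}v\rangle\qquad\forall t>0.$$
*Then there is a linear map $S:E\to E'$ with $Sv=v'$, $S^\top S\preceq I$, and $S^\top\Lambda'S\preceq\Lambda$.*

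**Fact 2** (Fejér [17]). *Let $z_i=\cos\frac{(2i-1)\pi}{2D}$ for $1\le i\le D$. There are polynomials $H_i$ of degree less than $2D$, nonnegative on $[-1,1]$, with $\sum_iH_i=1$ and $H_i(z_i)=1$.*

**Fact 3** (Lévy; see [18, Prop. 2.3]). *Finitely many independent symmetric random vectors in a normed space satisfy $\mathbb P(\max_i|Y_i|\ge K)\le2\,\mathbb P(|\sum_iY_i|\ge K)$ for all $K>0$.*

## III. Problem Statement

At deterministic times $t_1<t_2<\cdots$ we know $\omega_i:=\omega(t_i)$ and measure
$$\bar z_i=y(t_i)+e_i=W(\omega_i)+\varepsilon_i,\qquad\varepsilon_i:=\tau(t_i)+e_i,$$
where $e_i$ is the sensor noise. We treat transient and noise as a single disturbance.

**Assumption 2.** *For a positive nondecreasing sequence $\sigma_n$, all $n$, and all $w_i\in\mathbb R^{d_{\rm y}}$, the following holds with $p=2$:*
$$\Big\|\sum_{i\le n}w_i^\top\varepsilon_i\Big\|_p\le\sigma_n\Big(\sum_{i\le n}|w_i|^2\Big)^{1/2}.\tag{1}$$

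Every disturbance with finite second moments satisfies this for some $\sigma_n$.

In [1, Assumption 4], $\mathbb E[e_i^\top e_j]=0$ for $i\ne j$ and $\mathbb E|e_i|^2\le\Sigma^2$. The covariance matrices of the scalar channels then add up to a matrix $\preceq\Sigma^2$, so each is $\preceq\Sigma^2$. Hence one can take
$$\sigma_n=\sqrt{d_{\rm y}}\,\Sigma+\Big(\sum_{i\le n}|\tau(t_i)|^2\Big)^{1/2}.$$
If the transient has finite energy, for instance if $\inf_i(t_{i+1}-t_i)>0$, then $\sigma_n$ can be taken constant. Long-memory noise with covariances $O(|i-j|^{\beta-1})$, $0<\beta<1$, gives $\sigma_n^2=O(n^\beta)$ instead.

The problem is to decide, given $\sigma_n$, which regularization weights guarantee convergence.

## IV. A Kernel-Based Moment Matching Framework

### A. Kernel-Based Estimation of Moments

As in [1], let $q(\omega)$ be $\omega$ or $(\omega,\ell(\omega))$, and put $q_i:=q(\omega_i)$. Let $\mathcal H$ be a separable RKHS of $\mathbb R^{d_{\rm y}}$-valued functions with measurable kernel $k$.

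**Assumption 3.** *The function $\operatorname{Tr}k(a,a)$ is bounded on $q(\Omega)$, and $W=\mu^\star\circ q$ with $\mu^\star\in\mathcal H$.*

We use the normalized cost on which the proofs of [1] are based:
$$\hat\mu_{n,\rho}:=\arg\min_{\mu\in\mathcal H}\ \frac1n\sum_{i\le n}|\bar z_i-\mu(q_i)|^2+\rho|\mu|^2 .$$
The matching error is
$$\mathcal E_n(\rho):=|\iota(\hat\mu_{n,\rho}-\mu^\star)|,$$
where $\iota$ is any Hilbert–Schmidt operator from $\mathcal H$ into a separable Hilbert space. The choice of [1] is $\iota\mu=\mu\circ q\in\mathcal L_2(\Omega)$, for which $\|\iota\|_{\rm HS}^2=\int_\Omega\operatorname{Tr}k(q(\omega),q(\omega))\,d\omega$. Section VI-B uses another choice to obtain uniform convergence.

Define $\Phi_n\mu:=(\mu(q_1),\dots,\mu(q_n),0,\dots)\in\ell^2$, $G_n:=\Phi_n^*\Phi_n$, $L_n:=G_n/n$, and
$$R_n(\gamma):=(G_n+\gamma)^{-1},\quad T_n(\gamma):=\iota R_n(\gamma)\Phi_n^*,\quad a_n(\gamma):=\operatorname{Tr}\iota R_n(\gamma)\iota^*\le\frac{\|\iota\|_{\rm HS}^2}{\gamma}.$$
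We call $\gamma=n\rho$ the *ridge*, and set
$$B_n(\rho):=\|\iota\,\gamma R_n(\gamma)\iota^*\|=\sup_{\mu\ne0}\frac{|\iota\mu|^2}{|\mu|^2+\rho^{-1}\langle\mu,L_n\mu\rangle}.$$
The normal equations give $\hat\mu_{n,\rho}-\mu^\star=-\gamma R_n(\gamma)\mu^\star+R_n(\gamma)\Phi_n^*\varepsilon$. Since $0\preceq\gamma R_n(\gamma)\preceq I$,
$$\mathcal E_n(\rho)\le B_n(\rho)^{1/2}|\mu^\star|+|T_n(n\rho)\varepsilon|.\tag{2}$$

### B. Excitation

**Assumption 4.** *$B_n(\rho_n)\to0$ for every positive sequence $\rho_n\to0$.*

**Proposition 1.**

*(i) Assumption 4 holds if and only if, for $\varepsilon=0$, one has $\mathcal E_n(\rho_n)\to0$ for all $\mu^\star\in\mathcal H$ and all positive $\rho_n\to0$. In that case $n\rho_na_n(n\rho_n)\to0$ for all such sequences.*

*(ii) With $\delta_n:=\|\iota^*\iota-L_n\|$, one has $B_n(\rho)\le\max\{\rho,\delta_n\}$.*

*(iii) If $k$ is continuous, and $\iota\mu=0$ whenever $\liminf_n\langle\mu,L_n\mu\rangle=0$, then Assumption 4 holds.*

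*Proof.* (i) Assumption 4 gives convergence by (2). Conversely, let $M_n:=n\rho_n\,\iota R_n(n\rho_n)\iota^*$. Convergence for $\mu^\star=\iota^*y$ means that $M_ny\to0$. Since $0\preceq M_n\preceq\iota\iota^*$ and $\iota\iota^*$ has finite trace, dominated convergence gives $\|M_n\|\le\operatorname{Tr}M_n\to0$.

(ii) This follows from $|\iota\mu|^2\le\langle\mu,L_n\mu\rangle+\delta_n|\mu|^2$.

(iii) Suppose that Assumption 4 fails. Along a subsequence there are $\mu_n$ with $|\mu_n|\le1$, $\langle\mu_n,L_n\mu_n\rangle\to0$, and $|\iota\mu_n|$ bounded away from zero. We may assume that $\mu_n\to\mu$ weakly. Compactness of $\iota$ gives $\iota\mu\ne0$. By equicontinuity, $\mu_n\to\mu$ uniformly on $q(\Omega)$. Thus $\langle\mu,L_n\mu\rangle\to0$ along the subsequence, a contradiction. □

By (ii), the bound $\delta_n=O(1/n)$ used in [1] implies Assumption 4.

### C. Hyperparameter Selection

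**Definition 1.** *A* schedule *is a deterministic positive sequence $\rho_n\to0$ with $n\rho_n$ nondecreasing. A* tuning above $\rho_n$ *is a sequence of positive random variables $\hat\rho_n$ such that, almost surely, $\hat\rho_n\to0$ and $\hat\rho_n\ge\rho_n$ for all large $n$.*

A tuning may depend on the data in any way. Cross-validation over an interval $[\rho_n,\bar\rho_n]$ with $\bar\rho_n\to0$ is one example.

## V. Analysis of the Kernel-Based Moment

We state the results first and prove them in Section V-A. Convergence in expectation needs only Proposition 1 and a posterior variance bound of the kind used in [9].

**Theorem 1** (Matching in Expectation). *Under Assumptions 1–4, if $\rho_n\to0$ is deterministic and $\liminf_n n\rho_n/\sigma_n^2>0$, then $\mathbb E[\mathcal E_n(\rho_n)^2]\to0$.*

For almost sure convergence, let $\kappa\in\{2,3\}$ and consider the test
$$\sum_{n\ge2}\frac{\psi_n-\psi_{n-1}}{n\rho_n}<\infty,\qquad\psi_n:=\sigma_n^2\log^\kappa(2n).\tag{$\mathrm C_\kappa$}$$

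**Theorem 2** (Matching Almost Surely). *Let Assumptions 1–4 hold, and let $\rho_n$ be a schedule.*

**R21.** *If $(\mathrm C_2)$ holds, then $\mathcal E_n(\rho_n)\to0$ almost surely.*

**R22.** *If $(\mathrm C_3)$ holds, then $\mathcal E_n(\hat\rho_n)\to0$ almost surely for every tuning above $\rho_n$.*

**R23.** *If (1) holds with some $p>2$ and a constant $\sigma_n=\sigma$, then the conclusion of R22 holds for every schedule.*

For constant $\sigma_n$, the test reads $\sum\log^{\kappa-1}n/(n^2\rho_n)<\infty$. The schedule
$$\rho_n=n^{-1}\log^\kappa n\,(\log\log n)^a\qquad(n\text{ large})$$
passes it exactly when $a>1$. For $\sigma_n^2=n^\beta$ with $0<\beta<1$, the schedule $n^{\beta-1}\log^an$ passes exactly when $a>\kappa+1$.

Every vanishing sequence allowed in [1, Th. 3] is a tuning above $n^{-1/2}$, so for constant $\sigma_n$ it is covered by R22 without Bernstein moments. By Burkholder's inequality, R23 applies to martingale difference noise with bounded $p$-th moments and a transient of finite energy.

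Neither test can be weakened, even for the generator
$$\dot\omega_1=\omega_2,\quad\dot\omega_2=-\omega_1,\quad u=\omega_1,\quad|\omega(0)|=1,\quad\Omega=\{|\omega|\le2\},\quad t_i=i.\tag{3}$$
In (3) the subscripts of $\omega$ denote coordinates.

**Theorem 3** (Necessity). *Let $\sigma_n^2=n^\beta$ with $0\le\beta<1$, and let $\rho_n$ be a schedule for which $(\mathrm C_\kappa)$ fails. For the generator (3) and the $\mathcal L_2(\Omega)$ error, there exist a linear system, a continuous scalar kernel with $k(0,0)=0$, and a zero-mean noise that satisfy Assumptions 1–4 and have the following property.*

**R31.** *If $\kappa=2$, then $\limsup_n\mathcal E_n(\rho_n)=\infty$ almost surely.*

**R32.** *If $\kappa=3$, then $\limsup_n\mathcal E_n(\hat\rho_n)=\infty$ almost surely for some deterministic tuning above $\rho_n$.*

*The noise can be chosen independent. Alternatively, it can be chosen bounded by $3$ and, when $\beta=0$, uncorrelated.*

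The bounded uncorrelated noise satisfies [1, Assumption 5], so both tests remain exact under the stronger noise hypothesis of [1]. When $(\mathrm C_2)$ holds and $(\mathrm C_3)$ fails, increasing the weight at selected times can destroy convergence.

For the finite-sample result, put
$$V_m(g):=\sum_{l\ge0}a_m(2^lg)\le2\|\iota\|_{\rm HS}^2/g.$$

**Theorem 4** (Matching with Probabilistic Bounds). *Let Assumptions 1–3 hold. Fix $m\le N$, $g>0$, and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $m\le n\le N$ and all $\rho\ge g/n$,*
$$\mathcal E_n(\rho)\le B_n(\rho)^{1/2}|\mu^\star|+C\sigma_N\sqrt{\log^3(2N)\,V_m(g)/\alpha}.$$
*If $\mu^\star=\iota^*\tilde\mu$, the first term can be replaced by $B_n(\rho)|\tilde\mu|$. Under the hypothesis of R23, the second can be replaced by $C_p\sigma\alpha^{-1/p}V_m(g)^{1/2}$, where $C_p$ depends only on $p$, and $N=\infty$ is allowed.*

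Unlike [1, Th. 4], this bound allows a data-driven weight and does not require $\rho\ge\delta_n$. The quantities $B_n$ and $V_m$ do not depend on the measured outputs.

### A. Proofs of the Main Results

#### 1) Instrumental results

Let $T$ be a deterministic operator into a Hilbert space that acts on the first $N$ disturbances only. Applying (1) to each coordinate of $T\varepsilon$, and then the triangle inequality in $L^{p/2}$, gives
$$\|T\varepsilon\|_p\le\sigma_N\|T\|_{\rm HS}.\tag{4}$$

**Lemma 1.** *One has $\|T_n(\gamma)\|_{\rm HS}^2\le a_n(\gamma)$. If $m\le n$ and $\gamma\le\gamma'$, then*
$$\|T_m(\gamma)-T_n(\gamma')\|_{\rm HS}^2\le a_m(\gamma)-a_n(\gamma').$$

*Proof.* The first claim follows from $R_nG_nR_n\preceq R_n$. For the second, let $A=G_m+\gamma$, $A'=G_n+\gamma'$, $u=A^{-1}v$, and $u'=A'^{-1}v$, where $v\in\mathcal H$. Then
$$\begin{aligned}|\Phi_mu-\Phi_nu'|^2&=\langle u-u',G_m(u-u')\rangle+\langle u',(G_n-G_m)u'\rangle\\&\le\langle u-u',A(u-u')\rangle+\langle u',(A'-A)u'\rangle=\langle v,u\rangle-\langle v,u'\rangle.\end{aligned}$$
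Take $v=\iota^*y$ and sum over $y$ in an orthonormal basis. □

**Lemma 2.** *Let $m\le N$.*

*(a) If $0<\gamma_m\le\dots\le\gamma_N$, then $\big\|\max_{m\le n\le N}|T_n(\gamma_n)\varepsilon|\big\|_2\le C\sigma_N\log(2N)\,a_m(\gamma_m)^{1/2}$.*

*(b) The variable $X:=\max_{m\le n\le N}\sup_{\gamma\ge g}|T_n(\gamma)\varepsilon|$ satisfies $\|X\|_2\le C\sigma_N\log^{3/2}(2N)\,V_m(g)^{1/2}$.*

*(c) Under the hypothesis of R23, $\|X\|_p\le C_p\sigma V_m(g)^{1/2}$, also for $N=\infty$.*

*Proof.* (a) We recall the Rademacher–Menshov argument. Suppose that $\bar a_n\ge0$, $\|Y_m\|_2^2\le\sigma_N^2\bar a_m$, and $\|Y_n-Y_{n'}\|_2^2\le\sigma_N^2(\bar a_n-\bar a_{n'})$ for $n\le n'$. Each $Y_n-Y_m$ is a sum of increments over dyadic intervals, with at most one interval of each length. For each length, the squared increments have total expectation at most $\sigma_N^2\bar a_m$. Hence
$$\big\|\max_n|Y_n|\big\|_2\le(2+\log_2N)\,\sigma_N\bar a_m^{1/2}.\tag{5}$$
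Together with (4) and Lemma 1, this proves (a).

(b) It suffices to treat $\gamma\in[g,2g]$ with $a:=a_m(g)$ in place of $V_m(g)$, and then to sum over dyadic intervals of ridges. The same reduction applies to (c).

Write $\gamma(\theta)=g(3+\cos\theta)/2$. For $y\ge3$,
$$\frac1{y+\cos\theta}=\frac{1+2\sum_{l\ge1}(-r)^l\cos l\theta}{\sqrt{y^2-1}},\qquad r=y-\sqrt{y^2-1}<\tfrac14 .$$
Take $y=3+2x/g$ with $x\ge0$. The $l$-th cosine coefficient of $(x+\gamma(\theta))^{-1}$ is then at most $2\cdot4^{-l}/(x+g)$ in modulus. By the spectral theorem,
$$T_n(\gamma(\theta))=\sum_{l\ge0}T_{n,l}\cos l\theta,\qquad\|T_{n,l}\|_{\rm HS}\le2\cdot4^{-l}\sqrt a\quad(n\ge m).\tag{6}$$
Put $\bar a_n:=\frac2\pi\int_0^\pi a_n(\gamma(\theta))\,d\theta\le2a$. Parseval's identity and Lemma 1 give, for $n\le n'$,
$$\sum_l\|T_{n,l}\|_{\rm HS}^2\le\bar a_n,\qquad\sum_l\|T_{n,l}-T_{n',l}\|_{\rm HS}^2\le\bar a_n-\bar a_{n'}.\tag{7}$$

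The supremum over $\gamma\in[g,2g]$ is at most $\sum_l|T_{n,l}\varepsilon|$. Split this sum at $D=\lceil\log_2N\rceil$. For the first part, use the Cauchy–Schwarz inequality and apply (5) to the Hilbert-valued vectors $(T_{n,l}\varepsilon)_{l\le D}$. Its maximum over $n$ has $L^2$ norm at most
$$\sqrt{D+1}\,(2+\log_2N)\,\sigma_N\sqrt{2a}.$$
By (6), the second part contributes at most $\sum_{l>D}2\sqrt N\,4^{-l}\sigma_N\sqrt a\le\sigma_N\sqrt a$. This proves (b).

(c) We use the classical chaining for higher moments, as in [19]. Give $Y_n:=(T_{n,l}\varepsilon)_{l\ge0}$ the norm $\sum_l|T_{n,l}\varepsilon|$. If $|\bar a_n-\bar a_{n'}|\le2^{1-j}a$, then (4), (6), and (7) yield
$$\|Y_n-Y_{n'}\|_p\le C\sigma\sqrt a\sum_l\min\{2^{-j/2},4^{-l}\}\le C\sigma\sqrt a\,(j+1)2^{-j/2}.$$
Partition $[0,2a]$ into $2^j$ dyadic cells. Let $\pi_j(n)$ be the least index in $[m,N]$ whose value $\bar a$ lies in the cell of $\bar a_n$. Then $\pi_0(n)=m$, and $Y_{\pi_j(n)}=Y_n$ for large $j$. The pair $(\pi_{j-1}(n),\pi_j(n))$ takes at most $2^j$ values. Therefore
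$$\big\|\max_n|Y_n|\big\|_p\le C\sigma\sqrt a\sum_{j\ge0}(j+1)2^{j/p-j/2}\le C_p\sigma\sqrt a .$$
Monotone convergence gives the case $N=\infty$. □

The next lemma is the source of the extra logarithm in R32. For a single ridge $\gamma\ge1$, the sum in (8) would telescope to at most $1$.

**Lemma 3.** *For every large integer $D$ there are an integer $M$ with $2^D\le M\le C^D$, a Euclidean space of dimension at most $C^D$, a unit vector $v$, operators $0\preceq\Gamma_0\preceq\dots\preceq\Gamma_M\preceq2$, and ridges $\gamma_j\in[1,2]$ such that*
$$\sum_{j=1}^Md_j\ge cD,\qquad d_j:=\big\langle v,\big[(\Gamma_{j-1}+\gamma_j)^{-1}-(\Gamma_j+\gamma_j)^{-1}\big]v\big\rangle.\tag{8}$$

*Proof.* We construct the spectral measures first and the operators afterwards. For $z\in[-1,1]$ let $F_z(x):=x/(1-zx)$. For a signed measure $\nu$ on $[0,1/4]$ let $\Psi_\nu(z):=\int F_z\,d\nu$.

*Step 1: signed measures.* With $H_i$ from Fact 2, put $P_i:=H_1+\dots+H_i-i/D$ for $0\le i\le D$. Then $P_0=P_D=0$ and $|P_i|\le1$ on $[-1,1]$. Bernstein's growth inequality bounds $|P_i|$ by $(1+\sqrt2)^{2D}$ on the unit circle. Its coefficients $P_{i,l}$ obey the same bound. The functional
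$$\Theta_i(F):=\sum_{l<2D}P_{i,l}\frac{F^{(l+1)}(0)}{(l+1)!}$$
satisfies $\Theta_i(1)=0$ and $\Theta_i(F_z)=P_i(z)$. By Cauchy's estimates, $|\Theta_i(F)|\le C^D\max_{|x|=1/4}|F(x)|$ for $F$ holomorphic near the disc $|x|\le1/4$.

Let $\mathcal I$ denote polynomial interpolation at the nodes $x_l=l/(4L)$, $0\le l\le L$. Define $\nu_i$ on these nodes by $\int F\,d\nu_i:=\Theta_i(\mathcal IF)$. Each $\nu_i$ has total mass zero, and $\nu_0=\nu_D=0$. For $|x|=1/4$, the divided difference formula gives
$$|F_z(x)-\mathcal IF_z(x)|=\Big|\frac{z^L}{1-zx}\prod_{l=0}^L\frac{x-x_l}{1-zx_l}\Big|\le(2/3)^L.$$
Taking $L$ to be a sufficiently large fixed multiple of $D$, we obtain
$$|\Psi_{\nu_i}-P_i|\le1/D\quad\text{on }[-1,1].$$
On $|x|=1/4$, the Lagrange basis polynomials are bounded by $(2L)^L/(l!\,(L-l)!)\le(4e)^L$. Hence all atoms of $\nu_i$ have modulus at most $C^D$.

*Step 2: probability measures.* Let $\mathsf u$ be the uniform probability on the nodes. For a multiple $M$ of $D$ and $0\le j\le M$, put
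$$\mathsf m_j:=\tfrac12\mathsf u+\tfrac12\Big[\big(1-\tfrac jM\big)\delta_0+\tfrac jM\delta_{1/4}\Big]+\eta\,\nu_{j\bmod D},\qquad\eta:=\frac D{30M},$$
where $\delta_x$ is a point mass. We can choose $M\in[2^D,C^D]$ so that all atoms are positive. Each $\mathsf m_j$ is then a probability measure. Let $j\equiv i\pmod D$ with $1\le i\le D$. Since $F_z(1/4)\ge1/5$,
$$\Psi_{\mathsf m_j}-\Psi_{\mathsf m_{j-1}}\ge\frac1{10M}+\eta\Big(H_i-\frac3D\Big)=\eta H_i\ge0\quad\text{on }[-1,1].\tag{9}$$

*Step 3: operators.* Let $E_j:=L^2(\mathsf m_j)$ and $v_j:=1$. Let $A_j$ be multiplication by $(1+x)/2$, and put $\Lambda_j:=A_j^{-1}-I$. With $z=(t-1)/(t+1)$,
$$\langle v_j,t\Lambda_j(I+t\Lambda_j)^{-1}v_j\rangle=\frac t{1+t}\big(1-(1-z)\Psi_{\mathsf m_j}(z)\big).$$
By (9) and Fact 1, there are contractions $S_j:E_{j-1}\to E_j$ with $S_jv_{j-1}=v_j$ and $S_j^\top\Lambda_jS_j\preceq\Lambda_{j-1}$. Define the isometry
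$$\tilde S_j:=\big(S_j,(I-S_j^\top S_j)^{1/2}\big):E_{j-1}\to E_j\oplus E_{j-1}.$$
It maps $v_{j-1}$ to $(v_j,0)$, because both $v_{j-1}$ and $v_j$ are unit vectors. Moreover,
$$\tilde S_j^\top(A_j^{-1}\oplus I)\tilde S_j=I+S_j^\top\Lambda_jS_j\preceq A_{j-1}^{-1}.$$
Thus $(A_j\oplus I)^{-1/2}\tilde S_jA_{j-1}^{1/2}$ is a contraction. So is its adjoint, which means that $\tilde S_jA_{j-1}\tilde S_j^\top\preceq A_j\oplus I$.

Put $\widehat E_j:=E_j\oplus\dots\oplus E_0$, and embed $\widehat E_{j-1}$ in $\widehat E_j$ by $\tilde S_j\oplus I$. All the vectors $v_j$ become a single vector $v\in\widehat E_M$. Let $\Gamma_j$ equal $2(A_j\oplus I)$ on $\widehat E_j$ and zero on its orthogonal complement in $\widehat E_M$. These operators increase, and $\dim\widehat E_M=(M+1)(L+1)\le C^D$.

*Step 4: ridges.* With $z=-1/(1+\gamma)$,
$$\langle v,(\Gamma_j+\gamma)^{-1}v\rangle=\int\frac{d\mathsf m_j(x)}{1+x+\gamma}=-z-z^2\Psi_{\mathsf m_j}(z).$$
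At least $cD$ of the points $z_i$ lie in $[-1/2,-1/3]$. For such $i$ and $j\equiv i\pmod D$, choose $\gamma_j=-1-1/z_i\in[1,2]$. Then (9) gives $d_j\ge\eta/9$. For all other $j$ choose $\gamma_j=1$, and note that $d_j\ge0$. The sum is at least $cM\eta/9$, which proves (8). □

We next convert such increments into sensitivity to noise. The device is the discrete Hilbert matrix, as in the classical proof of Menshov's divergence theorem [14]. Let $\mathbf e_l$ be the standard basis of $\mathbb R^M$, and define
$$\mathbf o:=M^{-1/2}\sum_l\mathbf e_l,\qquad\mathbf u_i:=\sum_{l=1}^M\frac{\mathbf e_l}{M\sin(\pi(i-l+\frac12)/M)},\quad1\le i\le M.$$
The vectors $\mathbf u_i$ are orthonormal. Indeed, up to the signs $(-1)^{i-l}$, their entries are the inner products between the centered discrete Fourier bases with frequencies $i+\frac12$ and $l$.

**Lemma 4.** *Let $A$ be positive definite, and let $J$ be a linear map on $\mathbb R^M$ with $J^\top A^{-1}J=\lambda I$ and $J^\top A^{-1}v=\xi\mathbf o$, where $\lambda\ge1$. Consider the list*
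$$J\mathbf u_1,\dots,J\mathbf u_M,\ J\mathbf e_1,\dots,J\mathbf e_M.\tag{10}$$
*Let $A^{(i)}$ be $A$ plus the sum of the outer products of its first $M+i$ vectors. Then, for $i\le M/2$,*
$$|\langle J\mathbf u_i,(A^{(i)})^{-1}v\rangle|\ge\frac{|\xi|\log(2i+1)}{6\pi\lambda\sqrt M}.$$

*Proof.* Let $\Pi_i$ project onto the first $i$ coordinates. Then $A^{(i)}=A+J(I+\Pi_i)J^\top$, whence
$$J^\top(A^{(i)})^{-1}v=\xi\big(I+\lambda(I+\Pi_i)\big)^{-1}\mathbf o.$$
The inner product in the statement therefore equals
$$\frac\xi{\sqrt M}\Big(\frac{s_i}{1+2\lambda}-\frac{s_{M-i}}{1+\lambda}\Big),\qquad s_i:=\sum_{l=0}^{i-1}\frac1{M\sin(\pi(l+\frac12)/M)}.$$
Now use $s_{M-i}\ge s_i\ge\pi^{-1}\log(2i+1)$ and $\frac1{1+\lambda}-\frac1{1+2\lambda}\ge\frac1{6\lambda}$. □

A *record of scale $g$* consists of a Euclidean space, a unit vector $v$, and a finite list of vectors $\varphi_l$ whose information matrices $Q_n:=\sum_{l\le n}\varphi_l\varphi_l^\top$ satisfy $Q_n\preceq8g$. Some indices $i$ are *marked* and have distinct *read-out positions* $n(i)\ge i$. Positive ridges $\gamma(i)$ are *admissible* if $Q_{n(i)}+\gamma(i)\succeq g$. They define the *gains*
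$$w_i:=\langle\varphi_i,(Q_{n(i)}+\gamma(i))^{-1}v\rangle.$$

**Lemma 5.** *For all large $N$ and all $g>0$, the following exist.*

*(a) A record of scale $g$ and length at most $N$ for which all ridges in $(0,g]$ are admissible and give $\sum w_i^2\ge cg^{-1}\log^2N$.*

*(b) A record of scale $g$ and length at most $N$, and ridges in $[g,2g]$, with $\sum w_i^2\ge cg^{-1}\log^3N$.*

*Proof.* Multiplying the vectors by $\sqrt g$ and the ridges by $g$ divides the gains by $\sqrt g$. We may therefore take $g=1$. In each list (10), we mark $J\mathbf u_i$ for $i\le M/2$ and read it out at $J\mathbf e_i$.

(a) Use (10) with $M=\lfloor N/2\rfloor$, $J=I$, and $v=\mathbf o$. At each read-out position, $I\preceq Q_{n(i)}\preceq2I$. Apply Lemma 4 with $A=\gamma(i)$ and $\lambda=\xi=1/\gamma(i)$, and sum the squares.

(b) Take the objects of Lemma 3, and add $M$ orthogonal copies of $\mathbb R^M$ to the space $\widehat E_M$. Begin with at most $C^D$ vectors whose information matrix is $\Gamma_0$. We then append $M$ stages. Before stage $j$, the information matrix will be block diagonal: $\Gamma_{j-1}$ on $\widehat E_M$, $8I$ on the first $j-1$ copies, and zero on the others. Let $A$ be this matrix plus $\gamma_j$.

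Put $\Delta:=\Gamma_j-\Gamma_{j-1}$ and $y:=A^{-1}v$. The inequality
$$\langle v,(A+\Delta)^{-1}v\rangle\ge2\langle v,y\rangle-\langle y,(A+\Delta)y\rangle$$
gives $\langle y,\Delta y\rangle\ge d_j$. Let $\phi:=\Delta y/(2\langle y,\Delta y\rangle^{1/2})$, with $\phi:=0$ if the denominator vanishes. Then
$$4\phi\phi^\top\preceq\Delta,\qquad\xi:=\langle\phi,y\rangle\ge\tfrac12\sqrt{d_j},\qquad\lambda_0:=\langle\phi,A^{-1}\phi\rangle\le\tfrac12.$$
Define $J$, with values in the sum of $\widehat E_M$ and the $j$-th copy, by
$$Jx:=\langle\mathbf o,x\rangle\phi\ \oplus\ \sqrt{\gamma_j}\,(I-\lambda_0\mathbf o\mathbf o^\top)^{1/2}x.$$
Then $J^\top A^{-1}J=I$ and $J^\top A^{-1}v=\xi\mathbf o$. Append the list (10), and use the ridge $\gamma_j$ at its read-out positions. By Lemma 4, its squared gains sum to at least $cd_j\log^2M$.

This list adds the information $2JJ^\top\preceq4\phi\phi^\top\oplus4\gamma_jI\preceq\Delta\oplus8I$. Complete the stage with at most $C^D$ unmarked vectors that supply the difference. This restores the required block diagonal form.

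The record has length at most $C^D$. By (8), its squared gains sum to at least $cD\log^2M\ge cD^3$. Choose $D$ to be the integer part of a small multiple of $\log N$. □

#### 2) Proof of Theorem 1

By (2), (4), and Lemma 1,
$$\|\mathcal E_n(\rho_n)\|_2\le B_n(\rho_n)^{1/2}|\mu^\star|+\Big(\frac{\sigma_n^2}{n\rho_n}\Big)^{1/2}\big(n\rho_na_n(n\rho_n)\big)^{1/2}.$$
Both terms tend to zero by Assumption 4 and Proposition 1(i). □

#### 3) Proof of Theorem 2

The first term of (2) tends to zero along every vanishing sequence of weights, and hence almost surely along a tuning. It remains to control the second term.

Put $\gamma_n:=n\rho_n$ and $m(x):=\min\{n:\psi_n\ge x\}$. The series in $(\mathrm C_\kappa)$ equals $\int_{\psi_1}^\infty dx/\gamma_{m(x)}$. The integrand is nonincreasing, so $(\mathrm C_\kappa)$ implies
$$\sum_{j\ge0}2^j/\gamma_{m(2^j)}<\infty.\tag{11}$$
The finite intervals $I_j:=\{n:2^j\le\psi_n<2^{j+1}\}$ cover all large $n$, and a nonempty $I_j$ starts at $m(2^j)$. For such $j$, define
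$$X_j:=\max_{n\in I_j}|T_n(\gamma_n)\varepsilon|\quad(\kappa=2),\qquad X_j:=\max_{n\in I_j}\sup_{\gamma\ge\gamma_n}|T_n(\gamma)\varepsilon|\quad(\kappa=3).$$
Parts (a) and (b) of Lemma 2 give, respectively, the same bound
$$\mathbb EX_j^2\le C\|\iota\|_{\rm HS}^2\,2^j/\gamma_{m(2^j)}.$$
By (11), $\sum_jX_j^2<\infty$ almost surely. This proves R21 and R22.

For R23, take $g=\gamma_1$. Proposition 1(i) gives $a_m(\gamma)\to0$ for each fixed $\gamma$. Hence $V_m(g)\to0$ by dominated convergence. The variables $\sup_{n\ge m}\sup_{\gamma\ge g}|T_n(\gamma)\varepsilon|$ are nonincreasing in $m$, and they tend to zero in $L^p$ by Lemma 2(c). They therefore tend to zero almost surely. □

#### 4) Proof of Theorem 3

Constants may now depend on $\beta$. Take a minimal realization of $(s^2+1)/(s+1)^3$, started on its invariant manifold. Then $W=0$ and $\tau=0$. Put $q(\omega)=\omega$ and $\mu^\star=0$. The sample points $\omega(i)$ are distinct and, by Weyl's theorem, equidistributed on the unit circle.

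Choose pairwise disjoint open discs $O_b,O_b'\subset\Omega\setminus\{0\}$, $b\ge1$, such that $O_b$ meets the circle and $O_b'$ does not. Let $\chi_b\ne0$ be continuous and supported in $O_b'$, with $0\le\chi_b\le1$. Set $K_b:=b2^b/|\chi_b|_{\mathcal L_2}$. We build one block of features for each $b$.

*Step 1: time windows.* Let $N_1=2$, and let $N_{j+1}$ be the least power of two with $\psi_{N_{j+1}}\ge2\psi_{N_j}$. Since $\psi_{2n}\le16\psi_n$, we have $\psi_{N_{j+1}}\le32\psi_{N_j}$. Put
$$g_j:=N_j\rho_{N_j},\qquad x_j:=\psi_{N_j}/g_j.$$
Failure of $(\mathrm C_\kappa)$ gives $\sum x_j=\infty$. Discard the indices with $x_j<j^{-2}$. The remaining sum still diverges, and $g_j\le N_j^{\beta+o(1)}$ for the remaining $j$.

For any $j_0$ and $X$, there is a finite set $\mathcal J$ of remaining indices $j\ge j_0$ with
$$\sum_{j\in\mathcal J}x_j\ge X,\qquad\sum_{j'\in\mathcal J,\ j'<j}g_{j'}\le2g_j\quad(j\in\mathcal J).\tag{12}$$
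To see this, start from a finite set with sum at least $4X$, and keep the largest index for each value of $\lfloor\log_2g_j\rfloor$. Within one such class, $x_{j'}\le2^{1+j'-j}x_j$ for $j'\le j$, so at least a quarter of the sum survives. The second inequality is a geometric sum.

Put $\vartheta:=(1-\beta)/4$, $r_j:=\lceil N_j^{1-2\vartheta}\rceil$, and $\varsigma_j^2:=(N_j/2)^\beta\le r_j$. Fix $b$. Choose $j_0\ge b$ so large that $\sum_{j\ge j_0}N_j^{-\vartheta}\le1$ and that, for all remaining $j\ge j_0$:

- Lemma 5 applies with $N=\lfloor N_j^\vartheta\rfloor$;
- $8g_j/r_j\le4^{-b}$;
- at least $r_jN_j^\vartheta$ times $i\in(N_j/2,N_j]$ satisfy $\omega(i)\in O_b$.

Take $\mathcal J$ as in (12), with $X$ a sufficiently large multiple of $K_b^2$.

*Step 2: the kernel.* For each $j\in\mathcal J$, take a record of scale $g_j$ and length at most $N_j^\vartheta$. Use Lemma 5(a) if $\kappa=2$ and Lemma 5(b) if $\kappa=3$. Join the record spaces into one space $E^b$ by identifying their vectors $v$ and keeping the complements of $v$ mutually orthogonal.

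Replace each vector $\varphi$ of record $j$ by $r_j$ copies of $\varphi/\sqrt{r_j}$. Assign these copies, in order, to times $i\in(N_j/2,N_j]$ with $\omega(i)\in O_b$. A read-out position becomes the time of the last copy of the corresponding vector. Assign zero to all other samples in $O_b$ up to the end of the last window. At finitely many further points of the circle in $O_b$, assign $2^{-b}$ times the vectors of an orthonormal basis of $E^b$.

All assigned vectors have norm at most $2^{-b}$. Using bumps with disjoint supports, interpolate them by a continuous map $\varphi^b:\mathbb R^2\to E^b$ with $|\varphi^b|\le2^{-b}$. Choose it supported in $O_b\cup O_b'$ and equal to $2^{-b}\chi_bv$ on $O_b'$. Set
$$k(a,a'):=\sum_b\langle\varphi^b(a),\varphi^b(a')\rangle.$$
This kernel is continuous, and $k(0,0)=0$. Its RKHS consists of the functions $\sum_b\langle\theta_b,\varphi^b(\cdot)\rangle$ with $\sum|\theta_b|^2<\infty$. Such a function vanishes on the circle only if all $\theta_b$ vanish. Equidistribution and Proposition 1(iii) therefore give Assumption 4.

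The supports of the blocks are disjoint, so the estimator decouples. Its coefficients and its error satisfy
$$\hat\theta_b=\Big(n\rho+\sum_{i\le n}\varphi^b(\omega(i))\varphi^b(\omega(i))^\top\Big)^{-1}\sum_{i\le n}\varphi^b(\omega(i))e_i,\qquad\mathcal E_n(\rho)\ge\frac b{K_b}|\langle v,\hat\theta_b\rangle|.\tag{13}$$

*Step 3: weights and gains.* If $\kappa=2$, put $\hat\rho_n=\rho_n$. The ridges in window $j$ then lie in $(0,g_j]$.

If $\kappa=3$, let $n\hat\rho_n\in[g_j,2g_j]$ be the ridge prescribed by Lemma 5(b) at each read-out time, and put $\hat\rho_n=\rho_n$ elsewhere. Different blocks have different read-out times, so this is well defined. At these times $\rho_n\le\hat\rho_n\le4\rho_{N_j}$. Thus $\hat\rho_n$ is a tuning above $\rho_n$.

Consider a read-out time of record $j$. Let $Q$ be the information matrix of that record and $\gamma$ the ridge. By (12), the earlier records contribute information of norm at most $16g_j$. They share only the direction $v$ with record $j$. Hence the Schur complement of the matrix inverted in (13), on the space of record $j$, is
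$$Q+\gamma+t\,vv^\top\qquad\text{for some }0\le t\le16g_j.$$
By the Sherman–Morrison formula, the gain is that of the isolated record divided by $1+t\langle v,(Q+\gamma)^{-1}v\rangle\le17$.

Denote the resulting gains again by $w_i$, and write $j$ for the record containing the marked vector $i$. Lemma 5 and the choice of $X$ give
$$\sum_i\varsigma_j^2w_i^2\ge c\sum_{j\in\mathcal J}x_j\ge2K_b^2.$$
Unmark the vectors with $w_i^2<K_b^2/r_j$. They contribute at most $K_b^2\sum_jN_j^{\beta+\vartheta}/r_j\le K_b^2\sum_jN_j^{-\vartheta}\le K_b^2$. The vectors that remain marked thus satisfy
$$\sum_i\varsigma_j^2w_i^2\ge K_b^2,\qquad w_i^2\ge K_b^2/r_j.\tag{14}$$

*Step 4: the noise.* For $w\ne0$, let $Z(w)$ be symmetric, with variance one and constant modulus on $\{Z(w)\ne0\}$, and with
$$\mathbb P(Z(w)\ne0)=\min\{1,w^2/K_b^2\}.$$
Then $|Z(w)|\le\max\{1,K_b/|w|\}$, and $|wZ(w)|\ge K_b$ whenever $Z(w)\ne0$. All variables $Z$ and all signs below are drawn independently. The noise is zero except on copies of marked vectors.

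For the independent version, give each copy of the marked vector $i$ its own noise $\varsigma_jZ(\varsigma_jw_i/\sqrt{r_j})$.

For the bounded version, draw one variable $\eta_i:=\varsigma_jZ(\varsigma_jw_i)$. By (14), $|\eta_i|\le\sqrt{r_j}$. Draw also uniform signs $\zeta_1,\dots,\zeta_{r_j}$, with average $\bar\zeta$. Give the $l$-th copy the noise
$$\eta_i/\sqrt{r_j}+\zeta_l-\bar\zeta.$$
These noises are bounded by $3$ and sum to $\sqrt{r_j}\,\eta_i$. Their covariance matrix has eigenvalue $\varsigma_j^2$ on constant vectors and eigenvalue $1$ on the orthogonal complement. It is the identity when $\beta=0$.

In both versions Assumption 2 holds, because $1\le\varsigma_j^2\le n^\beta$ for $n>N_j/2$.

*Step 5: divergence.* Collect the values $\langle v,\hat\theta_b\rangle$ at all read-out times of block $b$ into one vector, equipped with the maximum norm. This vector is a sum of independent symmetric terms, one for each variable $Z$. The signs $\zeta_l$ cancel, since read-outs occur only after complete groups of copies.

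If a variable $Z$ is nonzero, its term has norm at least $K_b$, as the coordinate at its own read-out time shows. By (14), the probabilities of these events sum to at least one. So at least one of them occurs with probability at least $1-e^{-1}$.

Fact 3 and (13) now show that, with probability at least $1/4$, we have $\mathcal E_n(\hat\rho_n)\ge b$ at a read-out time of block $b$, through an event that depends only on the noise of that block. These events are independent, and their read-out times exceed $N_b/2$. By the Borel–Cantelli lemma, infinitely many of them occur almost surely. □

#### 5) Proof of Theorem 4

Combine (2) with Markov's inequality and Lemma 2(b) or 2(c). If $\mu^\star=\iota^*\tilde\mu$, the bias term is $|\iota\,\gamma R_n(\gamma)\iota^*\tilde\mu|\le B_n(\rho)|\tilde\mu|$. □

## VI. Examples

### A. Excitation Cannot Be Omitted

Drive $\dot x=-x+u$, $y=x$ with the generator (3). The moment is $W(\omega)=(\omega_1-\omega_2)/2$. Take $k(a,b)=a^\top b+(a^\top b)^3$, so that $\mathcal H$ is the orthogonal sum of the linear and the cubic forms. All hypotheses of [1] on the system, the generator, and the kernel hold.

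The function $\mu_0:=(1-|\omega|^2)W$ belongs to $\mathcal H$ and vanishes at every sample. Hence $\langle\hat\mu_{n,\rho},\mu_0\rangle=0$, whereas $\langle W,\mu_0\rangle=|W|^2$. It follows that
$$|\hat\mu_{n,\rho}-W|\ge|W|^2/|\mu_0|$$
in the norm of $\mathcal H$, for every $n$, every weight, and every noise. Since $\mathcal H$ is finite-dimensional, the $\mathcal L_2(\Omega)$ error is also bounded away from zero. Thus claims R22 and R32 of [1] need an additional hypothesis. The bound [1, (26)] fails here, because $\delta_n\ge|\iota\mu_0|^2/|\mu_0|^2$.

### B. Uniform Matching Along the Trajectory

Let $k$ be smooth, as is the kernel [1, (18)], and let $\mathcal K$ be the closure of $\{q_i\}$. Suppose that every open set meeting $\mathcal K$ is visited with positive lower frequency. This holds for uniform sampling of any periodic or quasi-periodic trajectory, with no arithmetic condition on the frequencies.

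Let $O$ be an open ball containing $q(\Omega)$, and let $r$ be an integer larger than half its dimension. The restriction from $\mathcal H$ to the Sobolev space $H^r(O)$ is Hilbert–Schmidt. Indeed, for an orthonormal basis $(\mu_l)$ and any multi-index $\nu$, the function
$$\sum_l|\partial^\nu\mu_l(a)|^2=\operatorname{Tr}\partial_a^\nu\partial_b^\nu k(a,b)\big|_{b=a}$$
is bounded on $O$. Let $\iota$ be this restriction followed by the quotient modulo the functions that vanish on $\mathcal K$.

If $\liminf_n\langle\mu,L_n\mu\rangle=0$, then $\mu$ vanishes on $\mathcal K$, so Proposition 1(iii) gives Assumption 4. By the Sobolev embedding, $|\iota\mu|$ controls $\sup_{\mathcal K}|\mu|$. Under Assumptions 1–3 and $(\mathrm C_3)$, every tuning above $\rho_n$ therefore satisfies
$$\sup_{a\in\mathcal K}|\hat\mu_{n,\hat\rho_n}(a)-\mu^\star(a)|\to0\quad\text{almost surely}.$$
If the samples are dense in the trajectory, the estimated steady-state response converges uniformly over all times. This applies to the example of Section VI-A, although matching on all of $\Omega$ fails there.

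## VII. Conclusions and Future Perspectives

We have obtained exact series tests for almost sure kernel-based moment matching. For uncorrelated noise of bounded variance, the critical weight is $\log^2n/n$ for a schedule and $\log^3n/n$ for arbitrary tuning, up to the iterated logarithms specified by the tests. These replace the scale $\log n/\sqrt n$ of [1], and they require neither higher noise moments nor a rate of equidistribution.

The necessity results are worst-case statements. They use continuous kernels and a specially constructed tuning, so a given smooth kernel or a given cross-validation rule may tolerate smaller weights. We have also kept the kernel fixed and assumed that the moment belongs to its RKHS. Exact thresholds without these two restrictions remain to be found.
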